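# ROUNDS OF COMPARISONS NEEDED FOR THE EXACT SOLUTION OF FINITE OPTIMAL STOPPING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward improvement iteration finds the optimal stopping set of a Markov chain with $n$ states in at most $n$ rounds of $n$ comparisons. We study how far the number of rounds can be reduced by any algorithm which knows the chain, sees the pay-off only through sign tests, and may compute freely between rounds. We construct an absorbed random walk and a pay-off, quadratic in one real parameter, for which each of the $2^{n-1}$ sets containing the absorbing state occurs as the optimal stopping set. Hence, with $p$ polynomial tests of degree at most $d$ per round, an exact solution requires at least $(n-1)/\log_2(2pd+1)$ rounds. Conversely, for every discounted chain, a single round of $34n^82^k$ linear tests decides $k$ further states. With discounting, the worst-case number of linear tests per round needed to finish in $r$ rounds is therefore $2^{n/r}$, up to a factor polynomial in $n$.

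*Keywords:* Optimal stopping; forward improvement iteration; lower bound; parallel comparisons

2020 Mathematics Subject Classification: Primary 60G40; Secondary 68Q17; 90C33

## 1. Introduction

Let $(Z_t)_t$ be a homogeneous Markov chain with transition matrix $Q$ on a set $S$ of $n\ge2$ states. Given $\alpha\in(0,1]$ and $g\colon S\to\mathbb R$, stopping at time $t$ pays $\alpha^tg(Z_t)$, and never stopping pays the upper limit of this sequence. We write
$$v(z)=\sup_\tau \mathrm E_z\,\alpha^\tau g(Z_\tau),\qquad F=\{z\colon g(z)=v(z)\}.$$
The first entrance time into $F$ is optimal, and $v=\max(g,\alpha Qv)$; see Shiryayev (1978, Chapter 2). In terms of $u=v-g$ and $f=\alpha Qg-g$, this reads
$$u=(f+\alpha Qu)^+,\qquad F=\{z\colon u(z)=0\}.\tag{1}$$

For $B\subseteq S$, let $\tau_1(B)=\inf\{t\ge1\colon Z_t\in B\}$, and call
$$G_B(z)=\mathrm E_z\,\alpha^{\tau_1(B)}g(Z_{\tau_1(B)})-g(z)$$
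the *gain* at $z$. The forward improvement iteration (FII) of Irle (2006) is
$$B^0=S,\qquad B^{k+1}=\{z\in B^k\colon G_{B^k}(z)\le0\}.$$
It satisfies $B^n=F$; see Remarks 1 and 2 and Corollary 1 of that paper. The comparisons within one step can be made simultaneously, but each step has to wait for the preceding one. We ask how much of this waiting is unavoidable.

To make the question precise, we count rounds of comparisons in the manner of Valiant (1975). A *test* is a real polynomial in the numbers $g(z)$, $z\in S$, and its *answer* is its sign ($-$, $0$, or $+$). The test is *linear* if it is a linear form. In each *round*, an algorithm chooses at most $p$ tests and receives all their answers. After the last round it names a subset of $S$. Its choices may depend in any way on $Q$, $\alpha$, and the earlier answers, and, if it is randomized, on random numbers independent of $g$.

FII is such an algorithm, with $p=n$ and at most $n$ rounds. The model also contains its Monte Carlo version, value iteration, the elimination algorithm of Sonin (1999), and the version of FII with longer look-ahead due to Christensen *et al.* (2021).

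The closest earlier lower bound is that of Reisinger and Witte (2012), who showed that policy iteration takes order $n$ steps for a discretized American put. That bound concerns one algorithm, and discounted nearest-neighbour problems can in fact be solved in one round; see Section 4. Papadimitriou and Tsitsiklis (1987) proved P-completeness for general Markov decision processes, which is a conditional obstacle to parallel solution. Murty (1978) constructed linear complementarity problems in which a line of data meets exponentially many solution patterns. For stopping problems, this cannot happen; see Remark 1.

We shall show that a parabola of pay-offs can nevertheless meet $2^{n-1}$ optimal stopping sets, and that the resulting lower bound is essentially attained. For $\alpha<1$, the least $p$ for which every chain with $n$ states can be solved in $r$ rounds of linear tests satisfies
$$\tfrac16\,2^{n/r}\le p\le 68\,n^8\,2^{n/r}.$$
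In particular, with polynomially many tests per round, the $n$ rounds of FII can be reduced by a factor of order $\log n$ and by no more. The example and the lower bound are given in Section 2, and the algorithm in Section 3. Section 4 discusses the scope of the results. Apart from (1), the proofs use only elementary facts about finite chains.

## 2. A lower bound

### 2.1. Example

Let $S=\{0,1,\dots,n-1\}$, and let $\rho\in(0,1)$ be the solution of
$$\sum_{k\ge1}(4k^2-2)\rho^k=\alpha.$$
We consider the random walk $Z_{t+1}=(Z_t-\xi_{t+1})^+$, absorbed at $0$, whose independent steps have the distribution
$$\mathrm P(\xi_t=k)=\alpha^{-1}(4k^2-2)\rho^k,\qquad k=1,2,\dots.$$
For $x\in\mathbb R$, put
$$\varphi_j(x)=1-(x-2j)^2.$$
This function is positive exactly on $I_j=(2j-1,2j+1)$. Fix $c>0$ and define the pay-off recursively by
$$g_x(0)=c,\qquad g_x(j)=\alpha\sum_{i<j}Q(j,i)g_x(i)-\rho^j\varphi_j(x),\quad j=1,\dots,n-1.$$
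Each $g_x(j)$ is a polynomial in $x$ of degree at most 2. The constant $c$ enters it with a positive coefficient, so we may take $c$ so large that $g_x>0$ for all $x\in(-1,2n)$.

**Theorem 1.** *Let $\alpha\in(0,1]$. For every $C\subseteq\{1,\dots,n-1\}$, there is a nonempty open interval of values $x\in(-1,2n)$ for which the optimal stopping set of this walk, with pay-off $g_x$, is $S\setminus C$.*

*Proof.* (a) We have $u(0)=0$, and $f(j)=\rho^j\varphi_j(x)$ for $j\ge1$. Put $u(j)=\rho^jw_j$ and $a_{ji}=4(j-i)^2-2$. Then (1) becomes
$$w_j=\Big(\varphi_j(x)+\sum_{1\le i<j}a_{ji}w_i\Big)^+,\qquad j=1,\dots,n-1.\tag{2}$$

(b) Let
$$\sigma_j(x)=2j+\frac1{x-2j}.$$
This map is an involution which takes the complement of the closure of $I_j$ onto $I_j\setminus\{2j\}$. For $x\ne2j$, we have
$$\varphi_l(x)+a_{lj}\varphi_j(x)=(x-2j)^2\varphi_l(\sigma_j(x)).\tag{3}$$
Indeed, with $y=x-2j$ and $b=2(j-l)$, this is the identity
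$$1-(y+b)^2+(b^2-2)(1-y^2)=y^2-(by+1)^2.$$

(c) Given $C$, let $x_n=0$ and, for $j=n-1,\dots,1$, let
$$x_j=\sigma_j(x_{j+1})\quad\text{if }j\in C,\qquad x_j=x_{j+1}\quad\text{if }j\notin C.$$
By backward induction, $x_{j+1}$ lies in $\{0\}\cup\bigcup_{j<i<n}I_i$, a set which does not meet the closure of $I_j$. For $j\in C$, it follows that $\varphi_j(x_j)>0$, $x_j\neq 2j$, and $\sigma_j(x_j)=x_{j+1}$. For $j\notin C$, it follows that $\varphi_j(x_j)<0$.

(d) Take $x=x_1$. We claim that there are numbers $s_j>0$ such that
$$\varphi_l(x)+\sum_{1\le i<j}a_{li}w_i=s_j\varphi_l(x_j)\quad\text{for all }l\ge j.$$
For $j=1$, this holds with $s_1=1$. If it holds for $j$, then (2) gives $w_j=s_j\varphi_j(x_j)^+$. If $j\notin C$ then $w_j=0$, and we take $s_{j+1}=s_j$. If $j\in C$ then $w_j=s_j\varphi_j(x_j)$, and (3) gives the claim for $j+1$ with $s_{j+1}=s_j(x_j-2j)^2$.

The bracket in (2) is therefore strictly positive for $j\in C$ and strictly negative for $j\notin C$. These brackets are continuous in $x$, so their signs persist in a neighbourhood of $x_1$. ∎

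Step (c) is the classical ping-pong argument for inversions in disjoint circles. The reading of an update such as (3) as a reflection is familiar from the numbers game of Mozes (1990). The inversions can be realized by a Markov chain because the coefficients $a_{ji}$ are positive.

**Remark 1.** The degree 2 cannot be lowered. If, for any chain, $g_x$ is affine in $x$, then $v(z)-g_x(z)$ is nonnegative and convex in $x$. Each state thus belongs to $F$ on an interval of values of $x$, and at most $2n+1$ optimal stopping sets occur.

### 2.2. Counting the answers

We now restrict the tests to the parabola. The idea of deriving parallel lower bounds from parametric families with many solutions is taken from Mulmuley (1999).

**Theorem 2.** *Let $\alpha\in(0,1]$ and consider the walk of Section 2.1. For every algorithm, possibly randomized, which uses at most $r$ rounds of $p$ tests of degree at most $d$, there is a positive pay-off for which it names $F$ with probability at most*
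$$\frac{(2pd+1)^r}{2^{n-1}}.$$
*In particular, an algorithm which is always correct needs*
$$r\ge\frac{n-1}{\log_2(2pd+1)}.$$

*Proof.* Choose $C$ uniformly among the $2^{n-1}$ subsets of $\{1,\dots,n-1\}$, and then choose $x$ uniformly in the interval given by Theorem 1. The optimal stopping set for $g_x$ is then uniformly distributed over $2^{n-1}$ sets.

A deterministic algorithm is a finite tree, with one node for each possible history of answers. Evaluated at $g_x$, each of its tests is a polynomial in $x$ of degree at most $2d$. Those which vanish identically always have the same answer. Almost surely, $x$ is not a root of any of the others.

At a given node, the roots of these other tests divide the line into at most $2pd+1$ open intervals, on each of which all answers are constant. Hence, outside a null set, at most $(2pd+1)^r$ leaves are reached. The algorithm names at most this many sets, so its probability of success is at most $(2pd+1)^r/2^{n-1}$.

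For a randomized algorithm, the same bound follows by conditioning on its random numbers. Since the bound holds on average over $x$, it holds for some $x$. ∎

**Remark 2.** For $\alpha<1$, both theorems also hold for an irreducible reversible chain. Give the edge $\{i,j\}$, $i\le j$, the weight $\eta^jQ(j,i)$, and let $Q_\eta$ be the transition matrix of the random walk on this weighted graph. Then $Q_\eta\to Q$ as $\eta\downarrow0$. At the finitely many parameter values constructed above, $\alpha Qv-g_x$ has no zero entry, and $v$ is continuous in $(Q,g)$. For small $\eta$, the same pay-offs therefore give the same stopping sets, again on open intervals.

**Remark 3.** Consider a machine with $p$ processors, whose control depends on $g$ only through sign tests. In one unit of time, each processor may form any affine combination of stored numbers, multiply two of them, or test a sign. After $t$ units, all stored numbers have degree at most $2^t$ in $g$. If the machine always finds $F$ in time $t$, Theorem 2 gives $t(t+\log_2 3p)\ge n-1$. With polynomially many processors, it thus needs time at least $(1-o(1))\sqrt n$.

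## 3. A matching algorithm

In the example, one round decides $k$ states if we try all $2^k$ decisions for the $k$ lowest undecided states. For a general chain, the order in which states can be decided depends on the unknown pay-off, and trying all sets of $k$ states would cost about $n^k$ tests. We shall show that $2^k$ tests still suffice, up to a polynomial factor which does not depend on $Q$ or $\alpha$.

### 3.1. Generalities

Let $U$ be a set of $m$ states, and let $P$ be a nonnegative matrix on $U$ with spectral radius less than 1. For $f\in\mathbb R^U$, we consider the equation
$$u=(f+Pu)^+.\tag{4}$$
The row vector $\pi=\mathbf 1^{\top}(I-P)^{-1}$ is positive and satisfies $\pi P=\pi-\mathbf 1^\top$. Replace $u(z)$, $f(z)$, and $P(z,y)$ by $\pi(z)u(z)$, $\pi(z)f(z)$, and $\pi(z)P(z,y)/\pi(y)$. This preserves (4), the set on which $u$ is positive, and the linearity of tests. We may thus assume, until the end of Section 3.3, that *all column sums of $P$ are less than 1*.

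The right-hand side of (4) is then a monotone contraction in the $\ell^1$-norm. So there is a unique solution $u_f$, and it is continuous and nondecreasing in $f$. We write
$$C(f)=\{z\colon u_f(z)>0\},\qquad M=I-P.$$

A row vector $\psi$ is called *harmonic* on $A\subseteq U$ if $\psi M$ vanishes on $A$. This is harmonicity for the reversed chain, which moves from $y$ to $z$ with probability $P(z,y)$ and is killed with the remaining probability. For $a\notin A$, let $h_{A,a}(y)$ be the probability that the first position outside $A$ of this chain, started at $y$, is $a$. Time 0 is included. Thus, $h_{A,a}$ is the unique row vector which is harmonic on $A$ and equals the indicator of $a$ outside $A$. We have
$$0\le h_{A,a}\le h_{A',a}\quad\text{for }A\subseteq A'\subseteq U\setminus\{a\},\qquad \sum_{a\notin A}h_{A,a}\le1,\tag{5}$$
and
$$\psi=\sum_{a\notin A}\psi(a)h_{A,a}\quad\text{if $\psi$ is harmonic on $A$.}\tag{6}$$

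The scalar product $h_{A,a}f$ plays the part of a gain. First,
$$h_{A,a}f\le u_f(a).\tag{7}$$
This holds because $f\le Mu_f$, while $h_{A,a}M$ is at most 1 at $a$ and at most 0 elsewhere. Second,
$$h_{A,a}f=(f+Pw)(a)\quad\text{if $Mw=f$ on $A$ and $w=0$ outside $A$,}\tag{8}$$
because then $h_{A,a}Mw=0$ and $h_{A,a}(f-Mw)=(f+Pw)(a)$.

### 3.2. Two lemmas

The first lemma expresses the gains for all subsets of a set $D$, with small coefficients, through those for $D$ with at most one point removed.

**Lemma 1.** *Let $A\subseteq D\subseteq U\setminus\{a\}$. Then*
$$h_{A,a}=c_ah_{D,a}+\sum_{b\in D\setminus A}c_bh_{D\setminus\{b\},a},$$
*where the absolute values of the coefficients add up to at most $2m$.*

*Proof.* Let $b\in D\setminus A$. Both $h_{A,a}$ and $h_{D\setminus\{b\},a}$ vanish at $b$, so (5) gives
$$(h_{D\setminus\{b\},a}M)(b)\le(h_{A,a}M)(b)\le0.$$
Choose $c_b\in[0,1]$ such that the middle term is $c_b$ times the left-hand term. Then $h_{A,a}-\sum_{b\in D\setminus A}c_bh_{D\setminus\{b\},a}$ is harmonic on $D$. Outside $D$, it equals $c_a=1-\sum_{b\in D\setminus A}c_b$ times the indicator of $a$. By (6), it is $c_ah_{D,a}$. Finally, $|D\setminus A|\le m-1$ gives the bound on the coefficients. ∎

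The second lemma infers the sign of a form which has not been tested. Inference from weighted comparisons of two linear forms was used for point location by Kane *et al.* (2018). Let $N=8m^3$. By the *comparisons within* a finite set $\mathcal L$ of linear forms we mean the tests
$$N\ell-i\ell',\qquad \ell,\ell'\in\mathcal L,\quad i\in\{-N,\dots,N\}.$$

**Lemma 2.** *Suppose that $f$ and $f'$ give the same answers to all comparisons within $\mathcal L$. Let $\lambda=\sum_sc_s\ell_s$ with $\ell_s\in\mathcal L$, and assume that*
$$\sum_s|c_s|\le2m^2,\qquad |\ell_sf|\le4m|\lambda f|\quad\text{for all }s.$$
*Then $\lambda f$ and $\lambda f'$ have the same sign.*

*Proof.* The tests with $i=0$ show that $\ell_sf$ and $\ell_sf'$ have the same sign. If all $\ell_sf$ vanish then $\lambda f=\lambda f'=0$. Otherwise, let $\ell$ be one of the $\ell_s$ with $|\ell f|$ maximal. The ratio $\ell_sf/\ell f$ lies in $[-1,1]$, and $\ell_sf'/\ell f'$ has the same position relative to each of the points $i/N$. So the two ratios differ by less than $1/N$, and
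$$\Big|\frac{\lambda f'}{\ell f'}-\frac{\lambda f}{\ell f}\Big|<\frac{2m^2}{N}=\frac1{4m}\le\Big|\frac{\lambda f}{\ell f}\Big|.$$
Since $\ell f$ and $\ell f'$ have the same sign, the assertion follows. ∎

### 3.3. One round

We shall decide those states which are farthest from indifference, as in the variable-fixing method of Tardos (1986). The distance from indifference is measured by an index of the kind introduced by Gittins (1979).

**Proposition 1.** *Let $1\le k\le m$. There is a list of at most $34m^82^k$ linear forms, depending only on $P$ and $k$, with the following property. For every $f$, there are disjoint sets $J,T\subseteq U$ with $|J|+|T|=k$ such that*
$$J\subseteq C(f')\subseteq U\setminus T$$
*for every $f'$ which gives all forms in the list the same signs as $f$ does.*

*Proof.* (a) We first construct the list. There is a family $\mathcal D$ of at most $2m2^k$ subsets of $U$ such that, for all disjoint $J,T$ with $|J|+|T|=k$, some $D\in\mathcal D$ satisfies $J\subseteq D\subseteq U\setminus T$. Indeed, $2m2^k$ independent uniformly chosen subsets fail to have this property with probability at most $3^me^{-2m}<1$. Such families go back to Kleitman and Spencer (1973).

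For each $D\in\mathcal D$, we include in the list all comparisons within
$$\mathcal L_D=\{h_{D\setminus\{a,b\},a}\colon a,b\in U\}.$$
The total number is at most $2m2^k\cdot m^4(16m^3+1)\le34m^82^k$.

(b) Fix $f$, and define the index
$$\iota(z)=\sup\{t\colon u_{f-t\mathbf 1}(z)>0\},$$
which lies between $f(z)$ and $\max f$. By monotonicity and continuity,
$$u_{f-t\mathbf 1}(z)=0\quad\text{for }t\ge\iota(z),\qquad (Mu_{f-t\mathbf 1})(z)=f(z)-t\quad\text{for }t\le\iota(z).$$
Choose $k$ states with the largest values of $|\iota|$, and let $\gamma\ge0$ be the smallest of these $k$ values. Let $J$ consist of the chosen states with positive index, let $T$ consist of the other chosen states, and put $R=U\setminus(J\cup T)$. Then $\iota\ge\gamma$ on $J$, $\iota\le-\gamma$ on $T$, and $|\iota|\le\gamma$ on $R$. For $u_\pm=u_{f\pm\gamma\mathbf 1}$, we obtain
$$\begin{aligned}
Mu_-&=f-\gamma\mathbf 1\ \text{ on }J,& u_-&=0\ \text{ on }R\cup T,\\
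Mu_+&=f+\gamma\mathbf 1\ \text{ on }J\cup R,& u_+&=0\ \text{ on }T.
\end{aligned}\tag{9}$$

(c) Next we bound the gains at the chosen states. Let $a\in J$ and $h=h_{J\setminus\{a\},a}$. Since $h$ vanishes outside $J$, (9) gives
$$hf=\gamma\,h\mathbf 1+hMu_-=\gamma\,h\mathbf 1+(hM)(a)\,u_-(a).$$
Here $h\mathbf 1\ge1$ and $(hM)(a)>0$. Moreover, if $\gamma=0$ then $u_-(a)>0$, because $\iota(a)>0$. Hence,
$$h_{J\setminus\{a\},a}f\ge\gamma\quad\text{and}\quad h_{J\setminus\{a\},a}f>0\qquad\text{for }a\in J.\tag{10}$$
Applying (7) to $f+\gamma\mathbf 1$, we also obtain
$$h_{A,a}f\le-\gamma\qquad\text{for }a\in T\text{ and }A\subseteq U\setminus\{a\}.\tag{11}$$

(d) We now show that the states in $R$ contribute little. Applying (7) to $f-\gamma\mathbf 1$ gives $h_{J,z}f\le\gamma\,h_{J,z}\mathbf 1$ for $z\in R$. So, by (5),
$$\sum_{z\in R}(h_{J,z}f)^+\le m\gamma.$$
The vector $\chi=\sum_{z\in R}h_{J,z}$ takes values in $[0,1]$, is harmonic on $J$, equals 1 on $R$, and vanishes on $T$. In particular, $\chi M\ge0$ on $J\cup R$. By (9),
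$$\chi(f+\gamma\mathbf 1)=\chi Mu_+\ge0,$$
so that $\sum_{z\in R}h_{J,z}f\ge-m\gamma$. The two bounds together give $\sum_{z\in R}|h_{J,z}f|\le3m\gamma$. By (6), we conclude that
$$|\psi f|\le3m\gamma\quad\text{if $\psi$ is harmonic on $J$, $\psi=0$ on $T$, and $|\psi|\le1$ on $R$.}\tag{12}$$

(e) Let $f'$ give the same answers as $f$. Choose $D\in\mathcal D$ with $J\subseteq D\subseteq J\cup R$. For $a\in U$ and $b\in(D\setminus J)\cup\{a\}$, put
$$\ell_{ab}=h_{D\setminus\{a,b\},a}\in\mathcal L_D.$$
Only these values of $b$ are used below. By Lemma 1, applied to $J\setminus\{a\}\subseteq D\setminus\{a\}$,
$$h_{J\setminus\{a\},a}=\sum_bc_{ab}\ell_{ab},\qquad\sum_b|c_{ab}|\le2m,\qquad\text{for every }a\in U.\tag{13}$$

Let $a\in J$ and $\lambda=h_{J\setminus\{a\},a}$. We have $\lambda\le\ell_{ab}\le1$, with equality at $a$, and therefore
$$0\le(\ell_{ab}M)(a)\le(\lambda M)(a).$$
Both vectors are harmonic on $J\setminus\{a\}$. So, for some $\theta\in[0,1]$, the vector $\ell_{ab}-\theta\lambda$ is harmonic on all of $J$. Outside $J$ it equals $\ell_{ab}$, so (12) applies to it. Using (10), we find that
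$$|\ell_{ab}f|\le\lambda f+3m\gamma\le4m\,\lambda f.$$
By (10), (13), and Lemma 2,
$$h_{J\setminus\{a\},a}f'>0\qquad\text{for }a\in J.\tag{14}$$

(f) Now let $a\in T$, $J\subseteq A\subseteq J\cup R$, and $\lambda=h_{A,a}$. By (6),
$$\lambda=h_{J,a}+\sum_{z\in R}\lambda(z)h_{J,z}.$$
Inserting (13), we represent $\lambda$ through the forms $\ell_{ab}$ and $\ell_{zb}$, $z\in R$, with coefficients whose absolute values add up to at most $2m^2$. Inequality (12) applies to each $\ell_{zb}$ and to each $\ell_{ab}-\lambda$. By (11), all the forms in the representation therefore have, at $f$, absolute value at most
$$|\lambda f|+3m\gamma\le4m|\lambda f|.$$
By (11) and Lemma 2,
$$h_{A,a}f'\le0\qquad\text{for }a\in T\text{ and }J\subseteq A\subseteq J\cup R.\tag{15}$$

(g) Finally, solve (4) for the restrictions of $P$ and $f'$ to $J\cup R$. Let $w$ be the solution, extended by 0 on $T$, and let $A=\{w>0\}$. The vectors in (14) are supported in $J$ and are not changed by the restriction. So (7), applied to the restricted equation, shows that $J\subseteq A$. By (8) and (15),
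$$(f'+Pw)(a)=h_{A,a}f'\le0\qquad\text{for }a\in T.$$
Hence, $w=(f'+Pw)^+$ on all of $U$. By uniqueness, $w=u_{f'}$, and $C(f')=A$ lies between $J$ and $U\setminus T$. ∎

### 3.4. The iteration

**Theorem 3.** *Let $Q$ be any transition matrix on $n$ states, let $\alpha\in(0,1]$, and let $k\ge1$ be an integer. There is a deterministic algorithm with at most $34n^82^k$ linear tests per round which finds $F$ for every pay-off $g$. It uses at most $\lceil n/k\rceil$ rounds if $\alpha<1$, and at most $\lceil n/k\rceil+1$ rounds if $\alpha=1$.*

*Proof.* The algorithm keeps a set $U$ of undecided states on which $u=v-g$ satisfies (4). Here $P$ is a known nonnegative matrix with spectral radius less than 1, and $f$ is a known linear function of $g$.

(a) If $\alpha<1$, we start with $U=S$ and (1). If $\alpha=1$, we use one round to compare all pairs of values of $g$, and select a maximizer of $g$ in each recurrent class. The selected states belong to $F$. Let $U$ consist of all other states. The restriction of $Q$ to $U$ has spectral radius less than 1, and the restriction of (1) to $U$ has the required form.

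(b) In each further round we ask the tests of Proposition 1, with $\min(k,|U|)$ in place of $k$. We then choose any vector in $\mathbb R^U$ which would have produced the answers received, and take the sets $J$ and $T$ belonging to this vector. Proposition 1, with the true vector in the role of $f'$, shows that $J\cap F=\varnothing$ and $T\subseteq F$.

(c) We now eliminate the decided states, as in Sonin (1999). Let $R=U\setminus(J\cup T)$. Since $u_T=0$ and $u_J=(I-P_{JJ})^{-1}(f_J+P_{JR}u_R)$, the vector $u_R$ satisfies (4) with
$$\tilde P=P_{RR}+P_{RJ}(I-P_{JJ})^{-1}P_{JR},\qquad\tilde f=f_R+P_{RJ}(I-P_{JJ})^{-1}f_J.$$
Splitting paths at their visits to $R$ shows that $\sum_i\tilde P^i$ is bounded entrywise by the corresponding block of $\sum_iP^i$. So $\tilde P$ has spectral radius less than 1, and we may continue with $R$ in place of $U$.

Each such round decides $k$ states, or all the remaining ones. ∎

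Let $r(n,p)$ be the least number of rounds within which, for every chain with $n$ states, some deterministic algorithm with $p$ linear tests per round finds $F$ for all pay-offs.

**Corollary 1.** *Let $\alpha\in(0,1]$.*

(i) *If $n\to\infty$ and $n^9\le p\le2^n$, then $r(n,p)$ is of exact order $n/\log p$, with constants independent of $\alpha$.*

(ii) *If $n\to\infty$, $\log p/\log n\to\infty$, and $(\log p)/n\to0$, then*
$$r(n,p)\sim\frac n{\log_2p}.$$

(iii) *If $\alpha<1$ then, for all $n\ge2$ and $r\ge1$, the least $p$ with $r(n,p)\le r$ lies between $\frac162^{n/r}$ and $68n^82^{n/r}$.*

*Proof.* For (i) and (ii), apply Theorem 2 with $d=1$ and Theorem 3 with $k=\lfloor\log_2(p/(34n^8))\rfloor$. For (iii), Theorem 2 gives $2^{(n-1)/r}\le2p+1\le3p$, and Theorem 3 with $k=\lceil n/r\rceil$ gives the upper bound. ∎

## 4. Discussion

The lower bound concerns the exact determination of $F$ for the worst chain. It does not exclude fast approximation of $v$, and special chains may be much easier. Suppose, for instance, that $\alpha<1$ and that the chain moves only between neighbouring points of a line. Then $z\notin F$ if and only if $G_B(z)>0$ for some $B$ whose complement is an interval containing $z$. For necessity, take the maximal interval of continuation states around $z$. One round of at most $n^3$ tests therefore suffices, however many steps FII takes. Section 2.1 shows that this simplicity is lost once a one-dimensional walk may make longer jumps.

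By (8), every test in Proposition 1 compares fixed multiples of two gains. So the algorithm uses the same quantities as FII, but compares them with each other as well as with zero. Theorem 3 counts only these comparisons. The work between two rounds, which involves $Q$, $\alpha$, and the answers but not $g$, is not counted, and no bound on parallel running time is claimed.

We have not tried to minimize the factor $n^8$. With the $n$ tests per round that FII itself uses, the least number of rounds lies between $(n-1)/\log_2(2n+1)$ and $n$. Whether the logarithmic saving is possible with so few tests remains open.
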